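# The Limits of Semi-Norm Contraction in Robust Average-Reward Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the contraction approach to robust average-reward policy evaluation extends. Xu, Mondal and Aggarwal obtained the first finite-sample guarantee for this problem by constructing a semi-norm in which the robust Bellman operator contracts. For Wasserstein uncertainty sets, such a semi-norm exists while the transport budget is below a constant times the inverse nominal mixing time. We prove that a constant factor above this threshold, it is **undecidable** whether any iterate of the operator contracts in any semi-norm, even if every kernel in the uncertainty set mixes in bounded time. Consequently, the classical $J$-stage span contraction hypothesis for ordinary Markov decision processes (MDPs) has no checkable characterization. One-step contraction does have one, but it is PSPACE-complete, and the best contraction gap can be doubly exponentially small. Finally, we show that robust temporal difference learning does not need contraction. It reaches the solution set of the robust Bellman equation with $\tilde{\mathcal O}(\epsilon^{-2})$ samples for every nominal kernel and every positive radius.

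## 1 Introduction

A policy trained in a simulator is deployed in an environment that the simulator describes only approximately. Robust reinforcement learning accounts for this by evaluating the policy against the worst transition kernel in an uncertainty set. For systems that run indefinitely, the natural criterion is the worst-case average reward.

Without discounting, the Bellman operator is nonexpansive, but it need not shrink distances. The standard remedy is to seek a contraction modulo constant vectors. This hypothesis was studied by Federgruen, Schweitzer and Tijms [2], underlies the textbook analysis of value iteration [3, §8.5], and is assumed in finite-sample analyses of average-reward Q-learning [4].

Xu, Mondal and Aggarwal [1] derived the hypothesis for robust policy evaluation and used it to analyze a temporal difference (TD) method. They require an ergodic nominal chain. For Wasserstein sets they also require a radius smaller than the least distance between states divided by the number of states. This leaves two questions. Exactly when does the robust Bellman operator contract? Does learning fail when it does not?

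### 1.1 Challenges and Contributions

One might expect contraction whenever every kernel in the uncertainty set mixes quickly. However, the kernels selected during value iteration change with time, and a product of rapidly mixing matrices need not mix. These kernels also cannot be chosen freely, since each must be a worst case for the current iterate. The question therefore concerns the orbits of a concave, monotone, nonexpansive map.

We show that these orbits can carry out arbitrary computations at an exponentially shrinking scale. The computation steers a four-position switch that mixes under every stationary choice, but retains one bit under alternating choices. The operator eventually contracts exactly when the computation always stops. Our contributions are as follows.

- We prove that eventual contraction is undecidable for Wasserstein sets, even under uniform mixing and for metrics arbitrarily close to the discrete one (Theorem 4.2). The same follows for ordinary MDPs (Corollary 4.3).
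- We characterize one-step contraction, prove that it is PSPACE-complete, and show that its worst-case gap is doubly exponentially small (Theorem 4.4).
- We prove that the algorithm of [1], with a suitable stepsize, retains its $\tilde{\mathcal O}(\epsilon^{-2})$ complexity with no ergodicity assumption and no radius restriction (Theorem 6.2). Under uniform mixing, the bound is polynomial in the mixing time.
- We locate, up to a constant factor in the transport budget, the radius beyond which the nominal mixing time gives no guarantee for any value estimator (Theorem 6.3).

## 2 Related Work

Robust average-reward TD learning was introduced with asymptotic guarantees in [5], and [1] gave its finite-sample analysis. Recent work gives finite-sample guarantees for robust policy optimization by other algorithms, including minimax-optimal plug-in methods [6] and methods for weakly communicating models [7]. We do not improve their bounds. Our positive result concerns the TD iteration and the value function.

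Necessary conditions and sufficient conditions for $J$-stage span contraction appear in [2]. We know of no earlier characterization or undecidability result. Chen, Chen, Si and Wang [8] construct an instance-dependent semi-norm for a lazy version of the non-robust operator. Lee [9] studies value iteration through a joint spectral radius.

For an explicit list of stochastic matrices, the test by pairs of disjoint sets in Theorem 4.4(a) is classical, and NP-hardness is known [10, 11]. Our undecidability proof starts from a theorem on saturated linear systems [12]. It simulates subtraction by adding a common offset, an idea used in the EXPTIME-hardness of finite-horizon value iteration [13]. Our TD analysis combines a polyhedral error bound in the spirit of [14], the residual bound of [15], and the noise-averaging device of [16].

## 3 Formulation

### 3.1 Robust average-reward MDPs

There are $S\ge2$ states, $A$ actions, known rewards $r(s,a)\in[0,1]$, and a fixed policy $\pi$. A simulator samples the nominal rows $\tilde P_s^a$. The uncertainty set is $\mathcal P=\bigotimes_{s,a}\mathcal P_s^a$, with one of the following choices.

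- **Contamination.** $\mathcal P_s^a=\{(1-\delta)\tilde P_s^a+\delta\nu:\nu\text{ a distribution}\}$, with $0<\delta<1$.
- **Total variation (TV).** $\mathcal P_s^a$ consists of the distributions $p$ with $\frac12\|p-\tilde P_s^a\|_1\le\delta$, with $0<\delta<1$.
- **Wasserstein.** Given a metric $d$, an order $l\ge1$ and $\delta>0$, $\mathcal P_s^a$ consists of the distributions obtained from $\tilde P_s^a$ by a transport plan $\mu$ with $\sum_{x,y}\mu(x,y)d(x,y)^l\le\delta^l$.

All three are polytopes, and TV is the Wasserstein case with $l=1$ and the discrete metric. For Wasserstein sets, define the *transport budget* $\rho=(\delta/d_{\min})^l$, where $d_{\min}$ is the least positive distance. At most mass $\rho$ can be moved.

Write $\|V\|_{\rm sp}=\max V-\min V$. The operator norm of a stochastic matrix $P$ for this semi-norm is its Dobrushin coefficient
$$\tau(P)=\max_{s,s'}\tfrac12\|P(s,\cdot)-P(s',\cdot)\|_1 .$$
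The matrix is *scrambling* if $\tau(P)<1$, that is, if the supports of any two rows intersect. Its *mixing time* is the least $t$ with $\tau(P^t)\le\frac12$. For a set of states $X$, let $P[X]$ be the union of the supports of the rows indexed by $X$.

Let $t_{\rm mix}$ be the mixing time of the nominal chain $\tilde P^\pi$. Let $\bar t_{\rm mix}$ be the supremum of the mixing times of $P^\pi$ over $P\in\mathcal P$. Either may be infinite.

### 3.2 Robust Bellman operator

With $\sigma_{\mathcal P_s^a}(V)=\min_{p\in\mathcal P_s^a}p^\top V$, define
$$\mathbf TV(s)=\sum_a\pi(a|s)\big[r(s,a)+\sigma_{\mathcal P_s^a}(V)\big].$$
This operator is monotone and commutes with adding constants, so it is nonexpansive in span.

The robust Bellman equation is $\mathbf TV=V+g\mathbf e$, where $\mathbf e$ is the all-ones vector. Let $\mathcal V^*$ be the set of $V$ that solve it for some $g$, and put $\operatorname{dist}(V)=\min_{V^*\in\mathcal V^*}\|V-V^*\|_{\rm sp}$.

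**Definition 3.1.** An operator *contracts* if it has Lipschitz constant $\gamma<1$ in some semi-norm whose kernel is $\mathbb R\mathbf e$. It *eventually contracts* if one of its iterates contracts.

All such semi-norms are equivalent. Hence $\mathbf T$ eventually contracts if and only if it is a $J$-stage span contraction for some $J$, meaning that $\mathbf T^J$ is a strict contraction in span.

A matrix is *greedy at $V$* if it is induced by $\pi$ and a choice of minimizers in all the $\sigma_{\mathcal P_s^a}(V)$. Such a matrix $P$ satisfies
$$\mathbf TU\le \mathbf TV+P(U-V)\qquad\text{for all }U.\tag{1}$$
Call $V$ *generic* if all these minimizers are unique. Generic vectors form an open dense set. Let $\mathcal G$ be the finite set of their greedy matrices.

In decision problems, $l$ is a fixed integer and all other data are rational.

## 4 When the Robust Bellman Operator Contracts

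We first record the cases in which contraction is guaranteed. Part (a) is elementary. Part (b) is the perturbation argument of [1, Appendix A.2], applied at the nominal mixing time.

**Proposition 4.1.**

(a) For contamination and TV sets, $\mathbf T$ is a $(1-\delta)$-contraction in span for every nominal kernel.

(b) For Wasserstein sets with $\rho\,t_{\rm mix}\le1/8$, $\mathbf T$ contracts with factor $(3/4)^{1/t_{\rm mix}}$ in a semi-norm between $\|\cdot\|_{\rm sp}$ and $\frac43\|\cdot\|_{\rm sp}$. Moreover, $\bar t_{\rm mix}\le3t_{\rm mix}$.

Our main theorem concerns instances close to both cases.

**Theorem 4.2 (Undecidability).** Fix an integer $l\ge1$ and rationals $\Lambda\in(1,2]$ and $\delta>0$ with $\delta^l\le1/16$. There is a constant $C$ such that no algorithm decides whether $\mathbf T$ eventually contracts, even for Wasserstein instances of order $l$ and radius $\delta$ in which:

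1. all positive distances equal $1$ or $\Lambda$;
2. the nominal chain is irreducible and aperiodic, with $\rho\,t_{\rm mix}\le6$;
3. $\bar t_{\rm mix}\le C$.

**Proof sketch.** An action puts nominal mass $\rho$ on a high-value state. Moving all of this mass to a nearby state exhausts the adversary's budget and computes a minimum. Any other response leaves mass behind, which forces mixing. Averages of these minima simulate a saturated linear system modulo constants.

We use four copies of the simulation, indexed by two bits. Each step swaps the bits and may flip one of them, at the adversary's choice. While the simulated state is nonzero, it makes this choice alternate, and one bit survives. Once it is zero, the copies mix. Eventual contraction is therefore equivalent to nilpotency of the simulated system, which is undecidable.

**Corollary 4.3.** There is an absolute constant $C$ for which the following problem is undecidable. Given an ordinary finite MDP in which every stationary policy has mixing time at most $C$, decide whether its Bellman optimality operator is a $J$-stage span contraction for some $J$. When such a $J$ exists, the least one is not bounded by any computable function of the input length.

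One-step contraction is stronger, since one semi-norm must accommodate all of $\mathcal G$ in every order. Define the *pair graph* as follows. Its vertices are the pairs $(X,Y)$ of disjoint nonempty sets of states. For each $P\in\mathcal G$, it has an arc from $(X,Y)$ to $(P[X],P[Y])$ whenever the latter sets are disjoint.

**Theorem 4.4 (One-step contraction).**

(a) $\mathbf T$ contracts if and only if the pair graph is acyclic. In that case one can take $1-\gamma\ge p^m/(2m)$, where $m=3^S$ and $p$ is the least positive entry of a matrix in $\mathcal G$.

(b) For Wasserstein sets, deciding whether $\mathbf T$ contracts is PSPACE-complete, even for irreducible aperiodic nominal chains with $t_{\rm mix}\le2$.

(c) There are such instances, with $S$ arbitrarily large and input length polynomial in $S$, for which $\mathbf T$ contracts but every semi-norm gives $1-\gamma\le2^{-2^{\Omega(S)}}$.

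**Proof sketch.** Part (a) uses the extremal semi-norm of [1], restricted to greedy matrices. For (b), one population marks the false literals of a periodic Boolean formula, and the other must visit a literal of every clause. They can remain disjoint forever exactly when the formula is satisfiable. For (c), a binary counter makes them visit the same slowly emptying state at exponentially separated times.

The full proofs are in Appendix A.

## 5 Estimators for Uncertainty Sets

We use the estimators of [1]. For contamination, $\hat\sigma(V)=(1-\delta)V(s')+\delta\min V$, where $s'$ is one nominal sample.

For TV and Wasserstein sets, fix an integer $L\ge1$, which is $N_{\max}+1$ in the notation of [1]. Draw $n\in\{0,\dots,L-1\}$ with probabilities $p_n=2^{-n-1}$ for $n<L-1$ and $p_{L-1}=2^{-(L-1)}$. Collect $2^{n+1}$ nominal samples and return
$$\hat\sigma(V)=\sigma_{\rm first}(V)+\frac{\Delta_n}{p_n},\qquad \Delta_n=\sigma_{\rm all}(V)-\tfrac12\big(\sigma_{\rm even}(V)+\sigma_{\rm odd}(V)\big).$$
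Each term uses the ball centered at the empirical law of the indicated samples. The expected number of samples is $L+1$.

We need moment bounds that are free of $S$ and $\delta$.

**Lemma 5.1.** Put $\eta=2^{-L}$ and $\zeta=\hat\sigma(V)-\sigma_{\mathcal P_s^a}(V)$. For all three sets and every $q\ge2$,
$$|\mathbb E\zeta|\le\sqrt\eta\,\|V\|_{\rm sp},\qquad \|\zeta\|_{L^q}\le3\sqrt q\,L^{1/q}\eta^{1/q-1/2}\|V\|_{\rm sp}.$$

The proof is in Appendix B.

## 6 Robust Average-Reward TD Learning without Contraction

We run Algorithm 2 of [1] with the constant stepsize $\eta=2^{-L}$.

1. Start from $V_0=0$. For $t<T$, form $\hat{\mathbf T}V_t$ from fresh estimates $\hat\sigma$, and set $V_{t+1}=V_t+\eta(\hat{\mathbf T}V_t-V_t)$. Subtract the value at a fixed anchor state from all coordinates.
2. Let $\hat g$ be the average of $T$ fresh copies of $\frac1S\sum_s(\hat{\mathbf T}V_T-V_T)(s)$.

The following error bound takes the place of contraction. It holds for every instance.

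**Lemma 6.1.** For all three sets, $\mathcal V^*$ is nonempty and bounded in span, and $g$ is the robust average reward from every initial state. There is a finite $\kappa\ge1$ such that
$$\operatorname{dist}(V)\le\kappa\,\|\mathbf TV-V\|_{\rm sp}\qquad\text{for all }V.\tag{2}$$
If $\bar t_{\rm mix}<\infty$, the solution is unique up to constants, its span is at most $2\bar t_{\rm mix}$, and one can take $\kappa=2\bar t_{\rm mix}$.

**Theorem 6.2.** Consider any of the three uncertainty sets, with any nominal kernel and any radius allowed in Section 3. Let $\kappa\geq1$ satisfy (2), and let $H\ge1$ bound the spans of the solutions. For $\epsilon\in(0,1]$, there are $L$ and $T$, depending only on $(\kappa,H,S,\epsilon)$, such that
$$\mathbb E\operatorname{dist}(V_T)^2\le\epsilon^2,\qquad \mathbb E(\hat g-g)^2\le\epsilon^2,$$
and the expected number of samples is $\tilde{\mathcal O}(SA\,\kappa^6H^2\epsilon^{-2})$.

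In particular, the bound is $\tilde{\mathcal O}(SA\epsilon^{-2})$ on all the instances of Theorem 4.2, whether or not they contract. We do not claim that the exponent of $\kappa$ is optimal.

By Proposition 4.1(b), both $\kappa$ and $H$ are $\mathcal O(t_{\rm mix})$ when $\rho\,t_{\rm mix}\le1/8$. This threshold is sharp up to a constant for all estimators.

**Theorem 6.3.** Fix $l\ge1$ and $\delta>0$ with $\delta^l\le1/2$. There is a four-state Wasserstein problem with known metric, policy and rewards that has the following property. For every $n$ and every estimator $\hat V$ using at most $n$ samples, some irreducible aperiodic nominal model with $\rho\,t_{\rm mix}\le6$ gives
$$\Pr\big(\operatorname{dist}(\hat V)>1/5\big)\ge1/3 .$$

The proofs are in Appendix C.

## 7 Conclusion

Semi-norm contraction is automatic for contamination and TV sets, and for Wasserstein sets with a transport budget below a small constant times $1/t_{\rm mix}$. Beyond that range, its multi-step form is undecidable and its one-step form is PSPACE-complete. Robust TD learning nevertheless keeps its $\tilde{\mathcal O}(\epsilon^{-2})$ complexity, because nonexpansiveness and an error bound suffice.

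Our hardness results concern the undamped operator, and our stepsize uses upper bounds on $\kappa$ and $H$. The optimal dependence of TD learning on $\kappa$ remains open.

## Appendix A Contraction Properties of the Bellman Operator

### A.1 Proof of Proposition 4.1

Every coordinate of $\mathbf T^J$ is a minimum of finitely many affine functions. Thus $\mathbf T^J$ is affine on each open cell of a finite hyperplane arrangement. For $J=1$, its linear parts are exactly the matrices of $\mathcal G$.

**Lemma A.1.** In any semi-norm, $\mathbf T^J$ is $\gamma$-Lipschitz if and only if all its linear parts are.

*Proof.* Necessity follows by taking two nearby points in a cell. For sufficiency, a segment with endpoints in open cells meets the hyperplanes finitely often. Add the bounds along its pieces, and extend to all endpoints by continuity. ∎

**Lemma A.2.** Let $0<\gamma<1$. Suppose every product of $m$ matrices from $\mathcal G$ has Dobrushin coefficient at most $\gamma^m$. Then $\mathbf T$ is $\gamma$-Lipschitz in a semi-norm between $\|\cdot\|_{\rm sp}$ and $\gamma^{-m}\|\cdot\|_{\rm sp}$.

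*Proof.* Set
$$\|x\|_*=\max_{0\le k<m}\ \max_{P_1,\dots,P_k\in\mathcal G}\gamma^{-k}\|P_1\cdots P_kx\|_{\rm sp}.$$
The comparison with the span is immediate. Let $P\in\mathcal G$. Each term of $\|Px\|_*$ with $k<m-1$ is $\gamma$ times a term of $\|x\|_*$. Each term with $k=m-1$ is at most $\gamma\|x\|_{\rm sp}$. Apply Lemma A.1. ∎

*Proof of Proposition 4.1.* (a) The TV ball consists of the vectors $w+\delta\nu$, where $\nu$ is a distribution, $0\le w\le\tilde P_s^a$, and $w$ has mass $1-\delta$. For contamination, $w$ is fixed to be $(1-\delta)\tilde P_s^a$. In both cases,
$$\sigma_{\mathcal P_s^a}(V)=\delta\min V+\min_w w^\top V .$$
After subtracting the constant $\delta(\min U-\min V)$, every entry of $\mathbf TU-\mathbf TV$ therefore lies between $(1-\delta)\min(U-V)$ and $(1-\delta)\max(U-V)$.

(b) Every row of every $P^\pi$ is within TV distance $\rho$ of its nominal row. By telescoping, the rows of a product of $m=t_{\rm mix}$ such matrices are within $m\rho$ of those of $(\tilde P^\pi)^m$. The Dobrushin coefficient of the product is therefore at most $\frac12+2m\rho\le\frac34$. Apply Lemma A.2, and note that $(3/4)^3<1/2$. ∎

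### A.2 Gate networks

Fix $\rho=\delta^l\in(0,1]$ and $\Lambda\in(1,2]$. A *gate network* has finitely many *ordinary states* and *gates*. Each gate $a$ has a nonempty set $N_a$ of ordinary states, called its *targets*, and an ordinary *base* $o_a$. Each ordinary state $s$ has a distribution $\pi(\cdot|s)$ over gates.

The network defines a Wasserstein instance as follows.

- Add one state $b_a$, called a *bait*, for each gate. Rewards are $1$ at baits and $0$ elsewhere.
- The actions are the gates and one *reset* action. Nominal rows depend only on the action. Gate $a$ has row $(1-\rho)\mathbf 1_{o_a}+\rho\mathbf 1_{b_a}$. The reset row has full support, and is uniform unless specified otherwise.
- Each bait plays reset with probability $1/2$, and otherwise plays a uniformly random gate.
- The distance between $b_a$ and each state of $N_a$ is $1$. All other positive distances are $\Lambda$. This is a metric because $\Lambda\le2$.

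Write $\sigma_a$ for the support function of gate $a$. Put $\omega=(\Lambda-1)/5$. Call $V$ *regular* if its ordinary values lie in $[-\omega,\omega]$ and its bait values are at least $1-\omega$.

**Lemma A.3.**

(a) The nominal chain is irreducible and aperiodic, $\tau((\tilde P^\pi)^2)\le1-\rho/2$, and $\rho\,t_{\rm mix}\le6$.

(b) Let $p$ belong to the ball of gate $a$. If $p(b_a)=0$, then $p=(1-\rho)\mathbf 1_{o_a}+\rho\nu$ for a distribution $\nu$ on $N_a$. If $|N_a|\le2$, then in every case $p$ gives mass at least $\rho(\Lambda-1)/4$ to some state of $N_a\cup\{b_a\}$.

(c) If $V$ is regular, the minimizers of each gate move all its bait mass to targets of least value, and $\mathbf TV$ is regular.

*Proof.* (a) Every row gives the baits total mass at least $\rho/2$. All baits have the same row, which has full support. This gives the first two claims and $t_{\rm mix}\le2\lceil2/\rho\rceil\le6/\rho$.

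(b) Suppose a feasible plan leaves mass $m_0$ at the bait, moves $m_1$ from it to targets, and moves $m_2$ from it elsewhere. Then
$$m_1+\Lambda m_2\le\rho=m_0+m_1+m_2,$$
so $(\Lambda-1)m_2\le m_0$. If $p(b_a)=0$, then $m_0=m_2=0$, and moving $m_1=\rho$ exhausts the budget.

For the second claim, let $\theta$ be the largest mass of $p$ on $N_a\cup\{b_a\}$. Then $\rho\le3\theta+\theta/(\Lambda-1)\le4\theta/(\Lambda-1)$.

(c) Put $\lambda=V(b_a)-\min_{N_a}V\ge1-2\omega\ge3/5$. Consider the decrease in value per unit of mass moved.

- From the bait to a target, it is at most $\lambda$, at cost $1$.
- From the bait to another state, it is at most $\lambda+2\omega<\lambda\Lambda$, at cost at least $\Lambda$.
- From the base, it is at most $2\omega<\lambda$, at cost at least $1$.

The total decrease is thus at most $\rho\lambda$, with equality exactly for the stated plans. Consequently, ordinary values of $\mathbf TV$ are averages of ordinary values of $V$. Its bait values are at least $1+\min V$. ∎

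All distributions of the form in (b) are feasible. Hence, whenever some minimizer of gate $a$ gives no mass to its bait,
$$\sigma_a(V)=(1-\rho)V(o_a)+\rho\min_{N_a}V.\tag{3}$$

### A.3 Proof of Theorem 4.2

Let $\operatorname{sat}$ clip each coordinate to $[-1,1]$. Given a rational square matrix $W$, put $f(y)=\operatorname{sat}(Wy)$. Call $f$ *nilpotent* if some iterate of it is identically zero. This property is undecidable by Lemma D.1. We construct an instance that eventually contracts exactly when $f$ is nilpotent.

#### Step 1: An alternating signal

**Lemma A.4.** From $W$ one can compute rational $m\times m$ matrices $B,D$ such that $G(z)=Bz+D\min(z,0)$ has the following properties.

(i) If $f$ is nilpotent, there is $t_*\ge1$ such that $G^{t_*}(z)_1=0$ for every $z$.

(ii) Otherwise, for every $J$ there is $z$ such that $(-1)^tG^t(z)_1>0$ for $0\le t\le J$.

*Proof.* Define
$$\phi(a,b)=\tfrac12(|a+b|-|a-b|)=\operatorname{sgn}(ab)\min(|a|,|b|).$$
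For $w=(h,u,c,y)$ with $h,u,c$ scalar, set
$$F(w)=\big(-\phi(h,u),\ \|y\|_1,\ c,\ \phi(Wy,c)\big),$$
where the last expression is coordinatewise.

If $c\ne0$, then $\phi(Wy,c)=c\,f(y/|c|)$. Since $f$ is odd, an orbit satisfies $y_t=\pm|c|f^t(y_0/|c|)$. If $c=0$, then $y_t=0$ for $t\ge1$. Thus $f^k\equiv0$ implies $u_t=0$ for $t\ge k+1$ and $h_t=0$ for $t\ge k+2$.

If $f$ is not nilpotent, choose $y_0$ with $f^J(y_0)\ne0$, and take $h_0=u_0=c=1$. Since $f(0)=0$, we have $y_t\ne0$ and $u_t>0$ for $t\le J$. Hence $(-1)^th_t>0$ for these $t$.

Using $|a|=a-2\min(a,0)$, write $F(w)=B_0w+D_0\min(Ew,0)$ with rational matrices. For $z=(w,v)$ define
$$G(w,v)=(w',Ew'),\qquad w'=B_0w+D_0\min(v,0).$$
After one step, every orbit lies in the subspace $v=Ew$, where it follows $F$. The first coordinate is $h$. This proves (ii), and (i) with $t_*=k+3$. ∎

#### Step 2: The instance

The ordinary states are $(x,i)$, with $x\in\{0,1\}^2$ and $0\le i\le m$. Those with the same $x$ form *copy $x$*. Write $\check x=(x_2,x_1)$, and let $\oplus e_j$ flip bit $j$.

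Copy $x$ has its own gates, all with base $(\check x,0)$. The table lists them for $1\le j\le m$, with the convention $B_{0j}=D_{0j}=0$.

| Targets | Probability at state $(x,i)$ |
|---|---|
| $(\check x,j)$ | $\frac1{4m+2}+\varepsilon B_{ij}$ |
| $(\check x,0),\ (\check x,j)$ | $\frac1{4m+2}+\varepsilon D_{ij}$ |
| $(\check x,0)$ | $\frac1{4m+2}-\varepsilon\sum_j(B_{ij}+D_{ij})$ |
| $(\check x\oplus e_1,0),\ (\check x\oplus e_2,1)$ | $\frac12$ |

Call the last gate the *switch*. Choose a rational $\varepsilon>0$ that makes all these probabilities positive. They sum to one.

The reset row is the equal mixture of the uniform law on the four states $(x,0)$ and the uniform law on all states. Conditions 1 and 2 of the theorem hold by construction and Lemma A.3(a).

Define $z^x(V)\in\mathbb R^m$ by $z^x(V)_j=V(x,j)-V(x,0)$. If (3) holds for every gate, subtracting the equations for $(x,i)$ and $(x,0)$ gives
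$$z^x(\mathbf TV)=\rho\varepsilon\,G\big(z^{\check x}(V)\big).\tag{4}$$
The map $G$ is positively homogeneous, so the factor $\rho\varepsilon$ does not affect signs along its orbits.

#### Step 3: Every kernel mixes

Fix any $P\in\mathcal P$ and put $c=\rho(\Lambda-1)/8$. Each of the following transitions has probability at least $c$ under $P^\pi$.

- Every state of copy $x$ moves to $(\check x,0)$, since mass at least $1-2\rho$ remains there.
- Every bait moves to each $(x,0)$, with probability at least $\frac12(\frac18-\frac1{16})$.
- Each $(x,0)$ moves to the bait or to some target of its switch, by Lemma A.3(b).

Identify $(x,0)$ with $x$. Using these transitions, $x$ reaches $\check x$ in one step, and reaches some neighbor $x\oplus e_j$ in two steps.

In particular, $00$ and $11$ have self-loops, and every $x$ reaches one of them in exactly two steps. Each of $00$ and $11$ reaches $01$ in exactly three steps: it either waits and then reaches $01$, or reaches $10$ and then swaps. Finally, every state reaches some $(x,0)$ in one step. Therefore
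$$(P^\pi)^6\big(s,(01,0)\big)\ge c^6\qquad\text{for all }s .$$
Condition 3 follows with $C=6\lceil c^{-6}\rceil$.

#### Step 4: If $f$ is not nilpotent, no iterate contracts

Fix $J$, take $z$ from Lemma A.4(ii), and set $z_0=0$. Define
$$V_0(x,i)=\alpha z_i,\qquad U_0(x,i)=\alpha z_i+\beta x_2,$$
with both vectors equal to $1$ on baits. Choose $\alpha,\beta>0$ so that both vectors are regular and
$$\beta<\min_{0\le t\le J}\alpha(\rho\varepsilon)^t|G^t(z)_1| .$$

Let $V_t=\mathbf T^tV_0$ and $U_t=\mathbf T^tU_0$. All these vectors are regular, so (3) and (4) apply. The four copies of $V_t$ are identical, and $z^x(V_t)=\alpha(\rho\varepsilon)^tG^t(z)$.

We claim that, for $t\le J$,
$$(U_t-V_t)(x,i)=\begin{cases}\beta x_2,&t\text{ even},\\ \beta x_1,&t\text{ odd}.\end{cases}$$

Suppose this holds at an even $t<J$. Then $z^y(V_t)_1>\beta$ for all $y$. For both vectors, the switch of copy $x$ therefore selects $(\check x\oplus e_1,0)$. The second bit of both $\check x$ and $\check x\oplus e_1$ is $x_1$. Thus the value of every gate of copy $x$ differs by $\beta x_1$ between the two vectors, as required.

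At an odd $t$, we have $z^y(V_t)_1<-\beta$, and the switch selects $(\check x\oplus e_2,1)$. The first bit of both $\check x$ and $\check x\oplus e_2$ is $x_2$. This completes the induction.

Consequently, $\|U_J-V_J\|_{\rm sp}\ge\beta=\|U_0-V_0\|_{\rm sp}$. Since $J$ is arbitrary, $\mathbf T$ does not eventually contract.

#### Step 5: If $f$ is nilpotent, an iterate contracts

Let $J=t_*+3$. Take any $V$ and put $V_t=\mathbf T^tV$. We choose greedy matrices $P_t$ at $V_t$, always using the same minimizer for an action at all states. We will arrange that
$$P_{t+1}P_tP_{t-1}\ \text{ is scrambling for some }1\le t\le t_*+1.\tag{5}$$

*Case A: at some $t$ in this range, a gate has a minimizer that gives mass to its bait.* Use this $t$, and use this minimizer in $P_t$.

*Case B: there is no such $t$.* Then (3) holds throughout the range. Take $t=t_*+1$. By (4) and Lemma A.4(i), $V_t(x,1)=V_t(x,0)$ for all $x$. The switches of opposite copies $y$ and $y\oplus e_1\oplus e_2$ now compare the same two copies at the same two values. Break ties by a fixed order on the copies. Under $P_t$, these two switches then enter a common copy.

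Say that two nonempty sets of states *touch* if they meet a common copy or if either contains a bait. Intersecting sets touch. Touching sets have intersecting images under each of our matrices, because states in one copy play the same actions and baits play all actions.

Fix states $s,s'$, and put $X=P_{t+1}[\{s\}]$ and $Y=P_{t+1}[\{s'\}]$. To prove (5), it suffices to show that $P_t[X]$ and $P_t[Y]$ touch. This is immediate if $X$ and $Y$ touch.

Otherwise, neither set contains a bait, and $s,s'$ are ordinary. By Lemma A.3(b), each set meets two adjacent copies, through the base and a target of a switch. The sets share no copy, so they occupy opposite edges of the square $\{0,1\}^2$.

- In Case A, one of them meets the copy that owns the chosen gate, so its image contains a bait.
- In Case B, they meet a pair of opposite copies, so their images meet a common copy.

This proves (5). Since $\tau$ is submultiplicative, $M=P_{J-1}\cdots P_0$ is scrambling.

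Iterating (1) gives $\mathbf T^JU\le\mathbf T^JV+M(U-V)$ for all $U$. If $V$ lies in an open cell of $\mathbf T^J$, this forces $M$ to be the linear part on that cell. All the finitely many linear parts are therefore scrambling. By Lemma A.1, $\mathbf T^J$ is a strict span contraction.

Steps 4 and 5 complete the reduction. ∎

### A.4 Proof of Corollary 4.3

Take $l=1$, $\Lambda=2$ and $\delta=1/16$ in Theorem 4.2. At state $s$, create one MDP action for each vertex of the rational polytope $\sum_a\pi(a|s)\mathcal P_s^a$. Its transition law is that vertex, and its reward is $1-\sum_a\pi(a|s)r(s,a)$.

The optimality operator is $V\mapsto\mathbf e-\mathbf T(-V)$. Its iterates have the same span Lipschitz constants as those of $\mathbf T$. Every stationary policy induces a matrix $P^\pi$ with $P\in\mathcal P$, so its mixing time is at most $C$.

For a fixed $J$, span contraction is decidable by listing the linear parts. If it holds for $J$, it holds for all larger $J$. A computable bound on the least $J$ would therefore decide the problem. ∎

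### A.5 Proof of Theorem 4.4

**Part (a).** If $\mathbf T$ contracts, Lemma A.1 and equivalence of semi-norms show that all sufficiently long products from $\mathcal G$ are scrambling. A cycle in the pair graph would give arbitrarily long products with two disjointly supported rows.

Conversely, the graph has fewer than $m=3^S$ vertices. If it is acyclic, every product of $m$ matrices is scrambling, with Dobrushin coefficient at most $1-p^m$. Apply Lemma A.2 with $\gamma=1-p^m/(2m)$, for which $\gamma^m\ge1-p^m/2$.

**Part (b), membership.** Vertices of the balls have polynomial bit length. Each $P\in\mathcal G$ is greedy at a generic vector of polynomial bit length. Indeed, such vectors are specified by the feasible inequalities $(p'-p)^\top V\ge1$, where $p$ is the selected vertex of a ball and $p'$ is any other vertex. A feasible system whose inequalities each have polynomial length has a solution of polynomial length.

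Linear programming checks genericity and computes the greedy matrix. We can therefore guess a path of length $3^S$ in the pair graph, one arc at a time, in polynomial space. Savitch's theorem gives membership.

**Part (b), hardness.** Let $\Psi(\xi,\xi')$ be a formula as in Lemma D.2. We build a gate network with $\rho=1$ and $\Lambda=2$. Bases are then irrelevant, and $t_{\rm mix}\le2$.

The ordinary states are two hubs $h_0,h_1$, two literal states for each variable, and relay states. A *branch of length $k$* is a path through $k-1$ new relays. Each relay plays the single-target gate leading to the next state. A *fork* is a gate whose targets are the first relays of several branches. States play their gates uniformly.

- Hub $h_0$ has the gate with target $h_0$. For each variable, it has a fork with branches of length 2 to the two literals.
- Hub $h_1$ has the gate with target $h_1$. For each clause, it has a fork with a branch to each literal of the clause. The length is 2 for a literal of $\xi$ and 3 for a literal of $\xi'$.
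- Each literal has a fork with branches of length 2 to the two hubs.

Different forks have disjoint targets. Hence any choice of one branch per fork is realized by a matrix in $\mathcal G$. To see this, give baits value $1$, chosen targets value $-\omega/2$, and other states value $0$. Perturb this vector slightly to a generic one and apply Lemma A.3(c).

Suppose $\Psi(\xi_t,\xi_{t+1})$ holds for all $t\ge0$. At time $t$, make the following choices.

- Hub $h_0$ selects the literals that are false under $\xi_{t+2}$.
- Hub $h_1$ selects in each clause a literal that is true under $(\xi_{t+2},\xi_{t+3})$.
- Each literal selects the hub indexed by its truth value under $\xi_t$.

Give color $i$ to $h_i$ and to the relays on branches entering or leaving it. Color each literal by its current truth value. A walk started at $h_i$ always has color $i$. Thus the pair graph has an infinite path, and hence a cycle.

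Conversely, let $(X_t,Y_t)$ be an infinite path. None of its sets contains a bait, because a bait's row intersects every other row. By Lemma A.3(b), all gates played from these sets send their mass to targets. Within four steps each set contains a hub, and hubs persist. After relabeling and shifting time, $h_0\in X_t$ and $h_1\in Y_t$ for all $t$.

For each variable, take a literal selected by $h_0$ at time $t$ and declare it false. This defines $\xi_{t+2}$, and all its false literals belong to $X_{t+2}$. The literals reached from $h_1$ belong to the corresponding sets $Y$, so they are true. Hence $\Psi(\xi_{t+2},\xi_{t+3})$ holds for all $t$.

By (a), $\mathbf T$ contracts exactly when $\Psi$ has no infinite satisfying sequence. Since PSPACE is closed under complement, hardness follows.

**Part (c).** Put $K=2^{n-1}$. Take a formula of size $\mathcal O(n)$ expressing that an $n$-bit counter increases by one modulo $2K$, with auxiliary variables determined by the counter. Include a variable $\alpha$ that is true exactly at counter value $0$, a variable $\beta$ that is true exactly at value $K$, and the clause $\beta\vee\neg\beta$.

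Add a state $w$ to the network. With probability $1/2$ it plays the gate with target $w$. Otherwise it plays a fork with branches of length 2 to the hubs. Modify two relays so that they play the gate with target $w$ with probability $1/2$:

- the relay from $h_0$ to $\neg\alpha$;
- the relay from $h_1$ to $\beta$ in the added clause.

Then $S=\Theta(n)$.

On an infinite path in the pair graph, the preceding argument still produces a running counter. When $\alpha$ is true, the set containing $h_0$ enters $w$. When $\beta$ is true, the set containing $h_1$ must enter $w$. The self-loop keeps $w$ in both sets, which is a contradiction. Hence $\mathbf T$ contracts.

Now use the periodic choices associated with the counter $t\bmod 2K$. During the first half of each period, give $w$ color $0$ and let it select $h_0$. During the second half, give it color $1$ and let it select $h_1$. A walk from a hub first changes color only by staying in $w$ for $K$ consecutive transitions. It has at most one opportunity to do so per period.

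Let $M$ be the transition matrix over one period, and let $v$ be the vector of colors at time zero. Then
$$a_k:=M^kv(h_1)-M^kv(h_0)\quad\text{satisfies}\quad |1-a_k|\le2k\,2^{-K}.$$

Let $\chi(u)=\sum_kc_ku^k$ be the characteristic polynomial of $M$ on $\mathbb R^S/\mathbb R\mathbf e$. If $\mathbf T$ contracts with factor $\gamma$, Lemma A.1 shows that all $S-1$ roots have modulus at most $\gamma$. Hence $\sum_k|c_k|\le2^{S-1}$. The Cayley–Hamilton theorem gives $\sum_kc_ka_k=0$, so
$$(1-\gamma)^{S-1}\le|\chi(1)|=\Big|\sum_kc_k(1-a_k)\Big|\le S\,2^{S-K}.$$
Since $K=2^{\Omega(S)}$, the claim follows. ∎

## Appendix B Support Function Estimators

*Proof of Lemma 5.1.* Put $h=\|V\|_{\rm sp}$. For contamination, $\zeta$ is centered and $|\zeta|\le h$. It remains to treat Wasserstein sets, which include TV.

For the ball centered at $p$, linear programming duality gives
$$\sigma_p(V)=\sup_{\lambda\ge0}\{p^\top\psi_\lambda-\lambda\delta^l\},\qquad \psi_\lambda(s)=\min_y\{V(y)+\lambda d(s,y)^l\}.$$
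The function $\psi_\lambda$ takes values in $[\min V,\max V]$ and is nondecreasing in $\lambda$. If $\hat p_n$ is the empirical law of $n$ samples, then
$$|\sigma_{\hat p_n}(V)-\sigma_p(V)|\le\int_{\min V}^{\max V}\sup_{\lambda\ge0}\big|(\hat p_n-p)\{\psi_\lambda>u\}\big|\,du .$$

For each $u$, these sets are nested, so they are initial segments of an ordering of the states. By Lemma D.3, the $q$-th moment of the integrand is at most
$$2\Gamma(1+q/2)(2n)^{-q/2}\le(q/(2n))^{q/2}.$$
Minkowski's inequality yields
$$\|\sigma_{\hat p_n}(V)-\sigma_p(V)\|_{L^q}\le h\sqrt{q/(2n)}.\tag{6}$$

The levels telescope to $\mathbb E\hat\sigma(V)=\mathbb E\sigma_{\hat p_{2^L}}(V)$. Thus (6) with $q=2$ proves the bias bound.

By (6), $\|\Delta_n\|_{L^q}\le2h\sqrt q\,2^{-(n+1)/2}$. Since $p_n\ge2^{-n-1}$, the $q$-th moment of the correction term is
$$\sum_{n<L}p_n^{1-q}\,\mathbb E|\Delta_n|^q\le(2h\sqrt q)^q\,L\,\eta^{1-q/2}.$$
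Adding $|\sigma_{\rm first}(V)-\sigma_p(V)|\le h$ completes the proof. ∎

## Appendix C Convergence of Robust TD

### C.1 Proof of Lemma 6.1

Let $\rho_0=\delta$ for contamination and TV, and let $\rho_0=\min\{1,(\delta/\max d)^l\}$ for Wasserstein sets. The adversary can move a fraction $\rho_0$ of all mass to a minimizer of $V$. Hence
$$\|\mathbf TV\|_{\rm sp}\le1+(1-\rho_0)\|V\|_{\rm sp}.\tag{7}$$

Work modulo constants. By (7), $\mathbf T$ maps the ball of radius $1/\rho_0$ to itself, so Brouwer's theorem gives a solution $V^*$. Every $P\in\mathcal P$ satisfies $V^*+g\mathbf e\le r^\pi+P^\pi V^*$, with equality for a greedy choice. Summing along trajectories identifies $g$ as the robust average reward.

Put $R(V)=\|\mathbf TV-V\|_{\rm sp}$. By (7), $\|V\|_{\rm sp}\le(1+R(V))/\rho_0$. Thus all solutions have span at most $1/\rho_0$. Outside the ball of radius $2/\rho_0$, we have $R(V)>1$ and $\operatorname{dist}(V)\le3R(V)/\rho_0$.

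This ball is a polytope. Triangulate it so that $R$ is affine on each simplex, and let $R_0$ be the least positive value of $R$ at a vertex. For $V$ in the ball, let $\theta$ be its total barycentric weight on vertices with $R>0$. Then $\theta\le R(V)/R_0$, and $V=(1-\theta)V^*+\theta U$ for some solution $V^*$ and some $U$ in the ball. Hence $\operatorname{dist}(V)\le3\theta/\rho_0$. This proves (2).

Finally, suppose $t=\bar t_{\rm mix}<\infty$, and put $x=V-V^*$ for any solution $V^*$. By (1), $\mathbf TV-\mathbf TV^*$ lies between $P_1x$ and $P_2x$, where $P_1$ and $P_2$ are greedy at $V$ and $V^*$. Interpolating row by row gives a matrix $P$, induced by an element of $\mathcal P$, with $\mathbf TV-\mathbf TV^*=Px$. Then $\|(I-P)x\|_{\rm sp}=R(V)$, and
$$\|x\|_{\rm sp}\le\|P^tx\|_{\rm sp}+\sum_{j<t}\|P^j(I-P)x\|_{\rm sp}\le\tfrac12\|x\|_{\rm sp}+tR(V).$$
This gives uniqueness and $\kappa=2t$. Taking $V=0$ bounds the span of the solution. ∎

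### C.2 Proof of Theorem 6.2

We work modulo constants, so anchoring can be ignored. Set
$$q=2+\log_2S,\qquad k=\lceil64\kappa^2/\eta\rceil,\qquad e_t=\|\operatorname{dist}(V_t)\|_{L^q}.$$
Fix a block of times $t_0\le t\le t_0+k$, and let $E$ be the largest $e_t$ in it. It is finite because the estimators are truncated. Within the block, $\|V_t\|_{\rm sp}$ has $L^q$ norm at most $H+E$.

**The noiseless iteration.** Let $X_{t_0}=V_{t_0}$ and $X_{t+1}=(1-\eta)X_t+\eta\mathbf TX_t$. The ball of radius $\operatorname{dist}(V_{t_0})$ around a nearest solution is invariant under $\mathbf T$. Thus $\operatorname{dist}(X_t)\le\operatorname{dist}(V_{t_0})$. By Lemma D.4 and (2),
$$\operatorname{dist}(X_{t_0+k})\le\frac{2\kappa}{\sqrt{k\eta}}\operatorname{dist}(V_{t_0})\le\tfrac14\operatorname{dist}(V_{t_0}).\tag{8}$$

**The averaged noise.** Put $w_t=\hat{\mathbf T}V_t-\mathbf TV_t$, $Z_{t_0}=0$, and $Z_{t+1}=(1-\eta)Z_t+\eta w_t$. Then $Z_t=\sum_ja_jw_j$, with $0\le a_j\le\eta$ and $\sum_ja_j\le1$.

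Conditionally on the past, each $w_j(s)$ satisfies the bounds of Lemma 5.1, since it is an average over actions. Split it into its conditional mean and a martingale difference.

- The means contribute at most $\sqrt\eta\,(H+E)$ in $L^q$.
- Since $\sum_ja_j^2\le\eta$, the variance term in Lemma D.5 is at most $\sqrt{18L\eta}\,(H+E)$.
- Since $\sum_ja_j^q\le\eta^{q-1}$, the last term in Lemma D.5 is at most $6\sqrt{qL\eta}\,(H+E)$.

Passing from one coordinate to the span costs a factor $2S^{1/q}\le4$. Thus, for an absolute constant $C_1\ge1$,
$$\big\|\,\|Z_t\|_{\rm sp}\big\|_{L^q}\le C_1q^{3/2}\sqrt{L\eta}\,(H+E).\tag{9}$$

**Comparison.** The vector $Y_t=V_t-Z_t-X_t$ satisfies
$$Y_{t+1}=(1-\eta)Y_t+\eta(\mathbf TV_t-\mathbf TX_t).$$
Nonexpansiveness gives $\|Y_{t+1}\|_{\rm sp}\le\|Y_t\|_{\rm sp}+\eta\|Z_t\|_{\rm sp}$. Since $1+k\eta\le66\kappa^2$, (9) implies
$$\big\|\,\|V_t-X_t\|_{\rm sp}\big\|_{L^q}\le\theta(H+E),\qquad \theta:=66C_1\kappa^2q^{3/2}\sqrt{L\eta}.$$

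Choose the least $L\ge1$ for which $\theta\le\epsilon/(16H)$. We have $E\le e_{t_0}+\theta(H+E)$, so $H+E\le2(H+e_{t_0})$. Together with (8), this gives
$$e_{t_0+k}\le\tfrac14e_{t_0}+2\theta(H+e_{t_0})\le\tfrac12e_{t_0}+2\theta H .$$
Since $e_0\le H$, taking $T=k\lceil\log_2(4H/\epsilon)\rceil$ gives $e_T\le\epsilon/4+4\theta H\le\epsilon/2$.

**The average reward.** For any solution $V^*$, both $(\mathbf TV-\mathbf TV^*)(s)$ and $(V-V^*)(s)$ lie between $\min(V-V^*)$ and $\max(V-V^*)$. Hence $|(\mathbf TV-V)(s)-g|\le\operatorname{dist}(V)$.

By Lemma 5.1, the sampling error in the second phase has $L^2$ norm at most
$$2H\big(\sqrt\eta+\sqrt{18L/T}\big)\le12H\sqrt{L\eta}\le\epsilon/2 .$$
Therefore $\|\hat g-g\|_{L^2}\le\epsilon$.

Finally, $1/\eta=\tilde{\mathcal O}(\kappa^4H^2\epsilon^{-2})$, and the expected number of samples is at most $2SAT(L+1)$. ∎

### C.3 Proof of Theorem 6.3

Take the gate network with $\Lambda=2$ and two ordinary states $u,v$. Each plays one gate, whose base and only target are the state itself. Define model $M_u$ by transferring nominal mass $\xi=1/(3n)$ from $u$ to its bait in the gate of $u$. Define $M_v$ symmetrically. The proof of Lemma A.3(a) applies to both models.

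Let $V$ solve the Bellman equation of $M_u$, normalized so that $\min V=0$. The equation at a minimizing state gives $g\ge0$. The equation at $v$ gives $g\le0$, because the adversary can return all mass to $v$. Hence $g=0$, and the bait values are at least $1$. At least mass $\xi$ remains at the bait of $u$, so $V(u)>0$. It follows that $V(v)=0$.

Suppose $V(u)\le1/5$. Then $V$ is regular. Let $\lambda>0$ be the value of the bait of $u$ minus $V(u)$. The proof of Lemma A.3(c) shows that transport lowers the mean by at most $\rho\lambda$. Therefore
$$V(u)\ge V(u)+(\rho+\xi)\lambda-\rho\lambda>V(u),$$
a contradiction.

Thus every solution of $M_u$ has $V(u)-V(v)>1/5$. By symmetry, every solution of $M_v$ has $V(u)-V(v)<-1/5$. An estimate with $\operatorname{dist}(\hat V)\le1/5$ identifies the model.

Each simulator call can be coupled in the two models with failure probability at most $\xi$. The transcripts are therefore within TV distance $n\xi=1/3$, and any test errs with probability at least $1/3$ in one of the models. ∎

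## Appendix D Auxiliary Lemmas

**Lemma D.1 ([12]).** Given a rational square matrix $W$, it is undecidable whether some iterate of $y\mapsto\operatorname{sat}(Wy)$ is identically zero.

**Lemma D.2 (Periodic satisfiability, [17]).** Let $\Psi(\xi,\xi')$ be a formula in conjunctive normal form on two copies of a list of Boolean variables. Deciding whether an infinite sequence of assignments satisfies $\Psi(\xi_t,\xi_{t+1})$ for all $t$ is PSPACE-complete.

**Lemma D.3 ([18]).** If $F_n$ is the empirical distribution function of $n$ independent samples from a distribution function $F$ on $\mathbb R$, then $\Pr(\sup|F_n-F|>u)\le2e^{-2nu^2}$ for all $u>0$.

**Lemma D.4 (Consequence of [15, Theorem 1]).** Let $F$ be a nonexpansive self-map of a bounded convex subset $K$ of a normed space. If $x_0\in K$, $0<\eta\le1/2$, and $x_{j+1}=(1-\eta)x_j+\eta Fx_j$, then $\|Fx_k-x_k\|\le\operatorname{diam}(K)/\sqrt{k\eta}$ for all $k\ge1$.

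**Lemma D.5 (Burkholder–Rosenthal inequality, [19]).** There is an absolute constant $C$ such that, for $q\ge2$ and every finite martingale difference sequence $(d_j)$ with filtration $(\mathcal F_j)$,
$$\Big\|\sum_jd_j\Big\|_{L^q}\le Cq\bigg[\Big\|\sum_j\mathbb E(d_j^2\mid\mathcal F_{j-1})\Big\|_{L^{q/2}}^{1/2}+\Big(\sum_j\mathbb E|d_j|^q\Big)^{1/q}\bigg].$$
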